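\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\uD}{\underline{\Delta}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\oO}{\overline{\Omega}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{A short proof of a corrected stability theorem for full-scale denial-of-service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article revisits a theorem of Basu and Kar on the Input-to-State Stability (ISS) of a linear plant with a switched observer and event-triggered control under Full-Scale Denial-of-Service (FSDoS). Counterexamples show that the theorem is false as printed: its growth constant needs correction, and observer switching needs a restriction. With the corrected constant, we prove ISS under their matrix inequalities, triggering condition and bound on FSDoS frequency and duration. The result holds under the switching hypothesis used in their proof, and also under any switching whose average dwell time exceeds an explicit bound. The proof integrates one scalar differential inequality, with no induction over attacks and no series.
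\end{abstract}

\begin{keyword}
Cyber-physical systems \sep denial-of-service \sep event-triggered control \sep switched systems
\end{keyword}
\end{frontmatter}

\section{Introduction}
A cyber-physical system closes its feedback loop over a network, which exposes it to Denial-of-Service (DoS). When only some sensor channels are jammed, an observer can move to another one. This situation is called Multi-Channel DoS (MCDoS). Under FSDoS nothing gets through, and the loop runs on old data.

De Persis and Tesi \cite{DT14,DT15} proved stability of a single-channel loop under bounds on the frequency and duration of DoS, building on event-triggered control \cite{Tab} and average dwell time \cite{HM}. Lu and Yang \cite{LY} considered several channels. Switched systems with stable and unstable modes are treated in \cite{ML,KCL}, and impulsive systems in \cite{HLT,MH}. Basu and Kar \cite[Theorem~5.4]{BK} stated an ISS theorem for a switched observer exposed to both MCDoS and FSDoS. The topic is also the subject of the thesis \cite{Basu}; all our comparisons refer to \cite{BK}. The argument there runs an induction over interleaved switching and attack times, and then applies ratio tests to sums of products. We know of no other proof.

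This article gives a three-step proof. We bound the time during which the triggering inequality can fail, bound the growth of the Lyapunov function during that time, and integrate once. The first two steps follow ideas of \cite{DT14,DT15} that are also used in \cite{BK}. In particular, comparing the Lyapunov function with its value at the start of an attack comes from \cite[Appendix~A]{DT14}. The third step is variation of constants with jumps, a standard tool for switched and impulsive systems. The simplification comes from taking the larger of those two Lyapunov values, in the manner of Razumikhin, as a single function along the whole trajectory. Attacks and switches then enter only through one additive exponent, and their order need not be tracked.

The statement printed in \cite{BK} is false (Proposition~\ref{prop}), so we prove a corrected one. Theorem~\ref{thm} keeps the model, the matrix inequalities and the mode-by-mode FSDoS condition, and corrects the growth constant in that condition. Case~(i) covers the switching hypothesis invoked in the proof in \cite{BK}, which turns out to exclude switching altogether. Case~(ii) allows switching with a sufficiently large average dwell time. Remarks~\ref{rem:sw} and~\ref{rem:const} list the differences. No result of \cite{BK} is used in the proof.

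Notation: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\He(H)=H+H^\top$, and $|S|$ is the Lebesgue measure of $S$. We write $\|w_t\|_\infty$ for the essential supremum of $\|w\|$ on $[0,t)$. Differential inequalities hold almost everywhere.

\section{Preliminaries}
\subsection{System description}
The plant has $n_s$ sensor channels and obeys
\begin{equation}
\dot x_p=Ax_p+Bu+w,\qquad y_i=C_ix_p,\quad i\in\{1,\dots,n_s\},
\end{equation}
where the disturbance $w$ is measurable and locally essentially bounded. Updates are attempted at times $0=t_0<t_1<\cdots$, with $t_{k+1}-t_k\ge\uD>0$.

\subsection{Multi-Channel DoS and Full-Scale DoS}
MCDoS determines which channel $\sigma(t)\in\{1,\dots,n_s\}$ the observer uses. We call $\sigma$ the mode. Our estimates hold along each trajectory, so the rule that selects it is immaterial. FSDoS is active on disjoint intervals $H_n=\{h_n\}\cup[h_n,h_n+\tau_n)$, and we put $\Omega(s,t)=[s,t]\cap\bigcup_nH_n$. The attempt at $t_k$ fails if $t_k\in\bigcup_nH_n$ and succeeds otherwise.

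\section{Stabilizing control update policy}
\subsection{Control architecture}
The observer and controller of \cite{BK} are
\begin{equation}
\dot x_e=Ax_e+Bu+L_\sigma(\hat y_\sigma-C_\sigma x_e),\qquad u=-K\hat x_e .
\end{equation}
At a successful attempt $\sigma$ may change, and $\hat y_\sigma,\hat x_e$ are reset to $y_\sigma,x_e$. At all other times these three quantities are held. Before the first successful attempt, whose time we denote by $t_*$, the input and the output injection are zero.

Put $\tilde x=x_p-x_e$, $x=[x_p^\top\ \tilde x^\top]^\top$, $\xi_\sigma=\hat y_\sigma-y_\sigma$ and $\xi_e=\hat x_e-x_e$. For $t\ge t_*$,
\begin{equation}\label{sys}
\begin{aligned}
\dot x_p&=(A-BK)x_p+BK\tilde x-BK\xi_e+w,\\
\dot{\tilde x}&=(A-L_\sigma C_\sigma)\tilde x-L_\sigma\xi_\sigma+w .
\end{aligned}
\end{equation}
Given $\psi_1,\psi_2>0$, the Event-Triggered Mechanism (ETM) is
\begin{equation}\label{etm}
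\|\xi_\sigma\|^2+\|\xi_e\|^2\le\psi_1\bigl(\|y_\sigma\|^2+\|w_t\|_\infty^2\bigr)+\psi_2\|x_e\|^2 .
\end{equation}
The sampling hypothesis of \cite{BK} is that \eqref{etm} is enforced unless FSDoS prevents it, in which case attempts are repeated with period $\uD$. We state this precisely.

\begin{definition}\label{def}
An interval $[t_k,t_{k+1})$ is \emph{regular} if $t_k\ge t_*$ and \eqref{etm} holds throughout it. The sampling \emph{satisfies the ETM} if every irregular interval starts with a failed attempt and has length $\uD$. The union of the irregular intervals is denoted by $\oO$.
\end{definition}

\subsection{Assumption: time constrained MCDoS}
\begin{assumption}\label{as1}
There are $\varkappa\ge0$ and $\tau_D>\uD$ such that the observer switches at most $\varkappa+(t-s)/\tau_D$ times in every interval $[s,t)$.
\end{assumption}

\subsection{Control objective}
We seek ISS in exponential form, that is, constants $M,\lambda>0$ such that
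\begin{equation}\label{iss}
\|x(t)\|^2\le M\bigl(e^{-\lambda t}\|x(0)\|^2+\|w_t\|_\infty^2\bigr)
\end{equation}
for all initial states, all disturbances and all $t\ge0$.

\section{Stability analysis of the ETM under MCDoS}
Let $P_\sigma=\diag\{P_{p\sigma},P_{e\sigma}\}>0$ and $\varepsilon_{1\sigma},\varepsilon_{2\sigma}>0$. We keep the numbering of the matrices in \cite{BK}, and omit the index $\sigma$ when the mode is fixed. Define
\begin{align*}
\Gamma_5&=\begin{bmatrix}\He(P_p(A-BK))+P_p^2/\varepsilon_1&P_pBK\\(P_pBK)^\top&\He(P_e(A-LC))+P_e^2/\varepsilon_2\end{bmatrix},\\
\Gamma_1&=-\Gamma_5-\begin{bmatrix}P_pBK(P_pBK)^\top+\psi_1C^\top C+\psi_2I&-\psi_2I\\-\psi_2I&P_eL(P_eL)^\top+\psi_2I\end{bmatrix}.
\end{align*}
By Schur complements, the linear matrix inequalities \cite[(40)]{BK} are equivalent to
\begin{equation}\label{lmi}
\Gamma_{1\sigma}>0\qquad\text{for every }\sigma .
\end{equation}
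Put $V=x^\top Px$ and
\[
\ua=\lambda_{\min}(P),\qquad\oa=\lambda_{\max}(P),\qquad\mu=\oa/\ua,\qquad\omega_1=\lambda_{\min}(\Gamma_1)/\oa .
\]
Differentiation along \eqref{sys} gives
\begin{equation}\label{dV}
\dot V=x^\top\Gamma_5x-2x_p^\top P_pBK\xi_e-2\tilde x^\top P_eL\xi_\sigma+R,
\end{equation}
where
\[
R=2(P_px_p+P_e\tilde x)^\top w-\frac{\|P_px_p\|^2}{\varepsilon_1}-\frac{\|P_e\tilde x\|^2}{\varepsilon_2}\le(\varepsilon_1+\varepsilon_2)\|w\|^2 .
\]
On a regular interval, apply $-2a^\top\xi\le\|a\|^2+\|\xi\|^2$ to the two middle terms of \eqref{dV}, and then use \eqref{etm}. The quadratic terms add up to $-x^\top\Gamma_1x$, so \eqref{lmi} gives
\begin{equation}\label{decay}
\dot V\le-\omega_1V+\psi_1\|w_t\|_\infty^2+(\varepsilon_1+\varepsilon_2)\|w\|^2 .
\end{equation}

\section{Input-to-State Stability under Full-Scale Denial-of-Service}
\subsection{Assumptions}
The following limits on frequency and duration are those of \cite{DT15}.

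\begin{assumption}\label{as2}
There are $\eta\ge0$ and $\tau_F>\uD$ such that every interval $[s,t)$ contains at most $\eta+(t-s)/\tau_F$ of the times $h_n$.
\end{assumption}

\begin{assumption}\label{as3}
There are $\zeta\ge0$ and $T>1$ such that $|\Omega(s,t)|\le\zeta+(t-s)/T$ whenever $0\le s\le t$.
\end{assumption}

\subsection{ISS under FSDoS}
In each mode let $\gamma_1=\lambda_{\min}(-\Gamma_5)$, $\gamma_2=\|P_pBK\|$ and $\gamma_3=\|P_eL\|$. With the row vector $b=\begin{bmatrix}\sqrt{\psi_1}\|C\|+\sqrt{\psi_2}&\sqrt{\psi_2}\end{bmatrix}$, put
\[
\Gamma_3=\begin{bmatrix}2\gamma_2-\gamma_1&\gamma_3\|C\|\\\gamma_3\|C\|&-\gamma_1\end{bmatrix},\qquad
\Gamma_4=2\begin{bmatrix}\gamma_2&\gamma_2\\\gamma_3\|C\|&0\end{bmatrix}+(1+\sqrt2)\begin{bmatrix}\gamma_2\\\gamma_3\end{bmatrix}b .
\]
The growth constant is
\begin{equation}\label{om2}
\omega_2=\frac1{\ua}\max_{0\le r\le1}\bigl(\lambda_{\max}(\Gamma_3)r^2+\|\Gamma_4\|r\bigr)\ \ge0 .
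\end{equation}

\begin{theorem}\label{thm}
Suppose that \eqref{lmi} holds, that the sampling satisfies the ETM, and that Assumptions~\ref{as1}, \ref{as2} and~\ref{as3} hold with
\begin{equation}\label{cond}
\delta\coloneqq\frac1T+\frac{\uD}{\tau_F}<\min_\sigma\frac{\omega_{1\sigma}}{\omega_{1\sigma}+\omega_{2\sigma}} .
\end{equation}
Put $\zeta_*=\zeta+(1+\eta)\uD$ and
\[
\beta_\sigma=\omega_{1\sigma}-\delta(\omega_{1\sigma}+\omega_{2\sigma})>0,\qquad
c_\sigma=\ln\mu_\sigma+\zeta_*(\omega_{1\sigma}+\omega_{2\sigma}),
\]
and let $\beta=\min_\sigma\beta_\sigma$ and $c=\max_\sigma c_\sigma$. Then the closed loop satisfies the ISS estimate \eqref{iss} in each of the following cases:
\begin{enumerate}
\item[(i)] $\varkappa<1$;
\item[(ii)] $\varkappa$ is arbitrary and $\tau_D>c/\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{remark}[Switching]\label{rem:sw}
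The statement of \cite[Theorem~5.4]{BK} requires only $\tau_D>\uD$. The text before it asks for $\tau_D$ to be large enough, and case~(ii) makes that requirement explicit. The proof in \cite{BK} invokes conditions (33) and (34) of that paper, namely
\begin{equation}\label{old}
\tau_D>\max\Bigl\{\uD,\ \max_\sigma\frac{\ln\mu_\sigma}{\omega_{1\sigma}}\Bigr\},\qquad\varkappa\le1-\frac{\uD}{\tau_D}.
\end{equation}
These fall under case~(i). In that case no switch can occur, since a switch at $s$ would give $1\le\varkappa+(t-s)/\tau_D$ for all $t>s$.
\end{remark}

\begin{remark}[Growth constant]\label{rem:const}
The constant printed in \cite{BK} is $(\lambda_{\max}(\Gamma_3)+\lambda_{\max}(\Gamma_4))/\ua$, with $\gamma_2=\lambda_{\max}(P_pBK)$ and without $\|C\|$ in $\Gamma_3$. We have made three corrections.

First, the matrices $P_pBK$ and $\Gamma_4$ need not be symmetric, and bounding their bilinear forms requires norms. Second, we restore the factor $\|C\|$, which is present in the inequality in the appendix of \cite{BK} from which $\Gamma_3$ is read off. Third, we maximize over $r$.

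The third correction has no effect unless $A$ is Hurwitz. Indeed, the maximum is attained at $r=1$ if $\lambda_{\max}(\Gamma_3)\ge0$, and otherwise $\He(P_pA)\le(2\gamma_2-\gamma_1)I<0$. We do not claim that \eqref{om2} or $c/\beta$ is the smallest valid constant.
\end{remark}

\subsection{Failure of the printed statement}
Part~(a) below shows that the bound on $\tau_D$ in \eqref{old} is insufficient once switching is allowed. Parts~(b) and~(c) show that the printed growth constant fails even without switching.

\begin{proposition}\label{prop}
For each item below there is a closed loop that is not ISS, although it satisfies \eqref{lmi}, the ETM, Assumptions~\ref{as1}, \ref{as2} and~\ref{as3}, and the bound on $\tau_D$ in \eqref{old}.
\begin{enumerate}
\item[(a)] $n_s=2$, $\varkappa=1$, and \eqref{cond} holds with both the printed constant and \eqref{om2}.
\item[(b)] $n_s=1$, $\varkappa=0$, $A$ is unstable, and \eqref{cond} holds with the printed constant, which is positive.
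\item[(c)] $n_s=1$, $\varkappa=0$, $A$ is Hurwitz, and \eqref{cond} holds when only the first two corrections of Remark~\ref{rem:const} are made.
\end{enumerate}
\end{proposition}
\begin{proof}
The examples are constructed in the Appendix.
\end{proof}

\section{Conclusion}
With a corrected growth constant, the FSDoS condition of Basu and Kar implies ISS for their design whenever the observer switches slowly enough on average. The condition says exactly that every mode has a positive net decay rate $\beta_\sigma$. Each visit to a mode costs at most $c_\sigma$ in the exponent, and the dwell time must pay for that cost. Part of the cost is due to FSDoS. Proposition~\ref{prop}(a) shows that this part cannot be ignored.

\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm}]
Fix a final time $t_f$, put $\bar w=\|w_{t_f}\|_\infty$, and work on $[0,t_f]$. The constants $M_j$ below do not depend on $t_f$ or on the trajectory.

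\medskip\noindent\emph{Step 1: the length of $\oO$.}
By Definition~\ref{def}, each point of $\oO$ lies in some $H_n$ or within $\uD$ after its end. Inside $[s,t]$, these extensions add at most $\uD$ for each $h_n\in[s,t)$, and at most $\uD$ for all earlier attacks together. Assumptions~\ref{as2} and~\ref{as3} therefore give
\begin{equation}\label{length}
|\oO\cap[s,t]|\le\zeta_*+\delta(t-s).
\end{equation}
Since $[0,t_*)\subset\oO$ and $\delta<1$, we get $t_*\le\zeta_*/(1-\delta)$. Up to that time the loop is a fixed linear system driven by $w$, so
\begin{equation}\label{start}
\|x(t)\|^2\le M_0\bigl(\|x(0)\|^2+\bar w^2\bigr)\qquad(t\le t_*).
\end{equation}
It remains to consider $t\ge t_*$.

\medskip\noindent\emph{Step 2: growth on $\oO$.}
Let $[\varphi,\varphi')$, with $\varphi>t_*$, be a maximal run of irregular intervals. Every attempt in it fails, so $\sigma$, $\hat x_e$ and $\hat y_\sigma$ keep their values from the preceding regular interval. By continuity, \eqref{etm} holds at $\varphi$ with $\bar w$ in place of $\|w_t\|_\infty$.

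Write $X=[\|x_p\|\ \ \|\tilde x\|]^\top$. Then $\|\xi_e(\varphi)\|$ and $\|\xi_\sigma(\varphi)\|$ are both at most $bX(\varphi)+\sqrt{\psi_1}\,\bar w$. Since $\hat x_e=(x_p-\tilde x+\xi_e)(\varphi)$, $\hat y_\sigma=(Cx_p+\xi_\sigma)(\varphi)$ and $2\le1+\sqrt2$, we have, entry by entry,
\begin{equation}\label{held}
2\begin{bmatrix}\gamma_2\|\hat x_e\|\\\gamma_3\|\hat y_\sigma\|\end{bmatrix}
\le\Gamma_4X(\varphi)+2\sqrt{\psi_1}\,\bar w\begin{bmatrix}\gamma_2\\\gamma_3\end{bmatrix}.
\end{equation}

Now substitute $\xi_e=\hat x_e-x_p+\tilde x$ and $\xi_\sigma=\hat y_\sigma-Cx_p$ in \eqref{dV}. The term $-2x_p^\top P_pBK\tilde x$ cancels the off-diagonal blocks of $\Gamma_5$, and its diagonal blocks are at most $-\gamma_1I$. Hence, on the run,
\begin{align}
\dot V&\le X^\top\Gamma_3X+2\gamma_2\|x_p\|\|\hat x_e\|+2\gamma_3\|\tilde x\|\|\hat y_\sigma\|+R\notag\\
&\le X^\top\Gamma_3X+X^\top\Gamma_4X(\varphi)+M_1\|x\|\bar w+R\notag\\
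&\le\lambda_{\max}(\Gamma_3)\|x\|^2+\|\Gamma_4\|\,\|x\|\,\|x(\varphi)\|+M_2\bar w^2 .\label{growth}
\end{align}
The second line uses \eqref{held}. The third follows by completing the square, because the part of $R$ that is quadratic in $x$ is negative definite.

\medskip\noindent\emph{Step 3: one scalar inequality.}
With $\sigma=\sigma(t)$, define
\[
U(t)=\frac1{\ua_\sigma}\begin{cases}V_\sigma(x(t))&\text{on regular intervals},\\
\max\{V_\sigma(x(t)),V_\sigma(x(\varphi))\}&\text{on a run }[\varphi,\varphi').\end{cases}
\]
Then $\|x\|^2\le U$. On a run we also have $\|x(\varphi)\|^2\le U$. Writing $\|x\|=r\sqrt U$ with $r\in[0,1]$, we obtain $\dot V\le\ua\,\omega_2U+M_2\bar w^2$ from \eqref{growth} and \eqref{om2}. This bound is nonnegative, and almost everywhere $\dot U$ is either $\dot V/\ua$ or $0$. Together with \eqref{decay}, this gives
\begin{equation}\label{scalar}
\dot U\le a(t)U+M_3\bar w^2,\qquad a(t)=-\omega_{1\sigma}+(\omega_{1\sigma}+\omega_{2\sigma})\mathbf 1_{\oO}(t).
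\end{equation}

The function $U$ is absolutely continuous on each sampling interval, and it can jump upwards only at a switch. A switch at time $\iota$ starts a regular interval, so $U(\iota)\le\mu_{\sigma(\iota)}\|x(\iota)\|^2\le\mu_{\sigma(\iota)}U(\iota^-)$. Set
\[
E(s,t)=\int_s^ta(\theta)\,d\theta+\sum_{\text{switches }\iota\in(s,t]}\ln\mu_{\sigma(\iota)} .
\]
Then $e^{-E(t_*,t)}U(t)$ has no upward jumps, and by \eqref{scalar} its derivative is at most $M_3\bar w^2e^{-E(t_*,t)}$. Integration yields
\begin{equation}\label{voc}
U(t)\le e^{E(t_*,t)}U(t_*)+M_3\bar w^2\int_{t_*}^te^{E(s,t)}\,ds .
\end{equation}

Cut $[s,t]$ at the switches in $(s,t]$, and assign each term $\ln\mu_{\sigma(\iota)}$ to the piece starting at $\iota$. By \eqref{length}, a piece of length $d$ in mode $\sigma$ contributes at most
\begin{equation}\label{piece}
\ln\mu_\sigma-\omega_{1\sigma}d+(\omega_{1\sigma}+\omega_{2\sigma})(\zeta_*+\delta d)=c_\sigma-\beta_\sigma d
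\end{equation}
to $E(s,t)$. In case~(i) there is one piece, by Remark~\ref{rem:sw}. In case~(ii) there are at most $1+\varkappa+(t-s)/\tau_D$ pieces. Thus
\[
E(s,t)\le(1+\varkappa)c-\lambda(t-s),
\]
with $\lambda=\beta>0$ in case~(i) and $\lambda=\beta-c/\tau_D>0$ in case~(ii). Substitution in \eqref{voc} gives
\[
\|x(t_f)\|^2\le e^{(1+\varkappa)c}\Bigl(\mu_{\sigma(t_*)}e^{-\lambda(t_f-t_*)}\|x(t_*)\|^2+\frac{M_3}{\lambda}\bar w^2\Bigr).
\]
With \eqref{start} and the bound on $t_*$, this proves \eqref{iss}.
\end{proof}

\begin{remark}
Two other sufficient conditions follow from \eqref{voc}. If $\varkappa=1$, every piece except the first and last has $d\ge\tau_D$. By \eqref{piece}, it is then enough that $\tau_D>\max_\sigma c_\sigma/\beta_\sigma$. Without FSDoS we may take $\zeta_*=\delta=0$ in \eqref{length}, which recovers the bound on $\tau_D$ in \eqref{old}.

Alternatively, let $\underline\omega=\min_\sigma\omega_{1\sigma}$ and $\overline\omega=\max_\sigma\omega_{2\sigma}$, and apply \eqref{length} once to all of $[s,t]$. ISS follows if $\delta(\underline\omega+\overline\omega)+\max_\sigma\ln\mu_\sigma/\tau_D<\underline\omega$. This condition does not involve $\varkappa$, $\zeta$ or $\eta$, and has the form known from \cite{ML} and \cite[Proposition~5.1]{KCL}.
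\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop}]
In all three examples $B=I$, each $C_\sigma$ is a positive multiple of $I$, and
\[
P_\sigma=pI,\qquad\varepsilon_{1\sigma}=\varepsilon_{2\sigma}=1,\qquad\psi_1=\psi_2=p^2,
\]
with $p>0$ small. Thus $\mu_\sigma=1$, and the bound on $\tau_D$ in \eqref{old} is just $\tau_D>\uD$. As $p\to0$, both $\Gamma_{1\sigma}/p$ and $-\Gamma_{5\sigma}/p$ tend to
\[
G_\sigma=-\begin{bmatrix}\He(A-K)&K\\K^\top&\He(A-L_\sigma C_\sigma)\end{bmatrix}.
\]
So $G_\sigma>0$ gives \eqref{lmi} for small $p$, and both $\omega_{1\sigma}$ and $\gamma_{1\sigma}/p$ tend to $\lambda_{\min}(G_\sigma)$.

We sample at $t_k=k\uD$, so the trajectories do not depend on $p$. On the interval after a successful attempt, $\xi_e$ and $\xi_\sigma$ are $O(\uD)(\|x(t)\|+\|w_t\|_\infty)$. The right side of \eqref{etm} is positive definite in $(x,\|w_t\|_\infty)$, so the ETM is satisfied for all small $\uD$. We choose $\uD$ last, and round the durations in (a) and (b) up to multiples of it. Each example has a solution with $w=0$ that does not tend to zero.

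\medskip\noindent(a) Identify $\mathbb R^2$ with $\mathbb C$. For large $N$ take
\[
A=-85+iN,\quad K=15,\quad C_1=C_2=1,\quad L_1=-84,\quad L_2=15+iN .
\]
Then
\[
G_1=\begin{bmatrix}200&-15\\-15&2\end{bmatrix}>0,\qquad G_2=\begin{bmatrix}200&-15\\-15&200\end{bmatrix}>0 .
\]
In the limit $p\to0$, the ratio in \eqref{cond} for mode~1 is positive and independent of $N$. In mode~2 the limits of $\omega_1$, $\lambda_{\max}(\Gamma_3)/p$ and $\|\Gamma_4\|/p$ are $185$, $N+O(1)$ and $2N+O(1)$. Since $185/3>16\pi$, the right side of \eqref{cond} exceeds $h\coloneqq16\pi/N$ for large $N$ and small $p$. The printed constants are positive here and no larger than \eqref{om2}, so the same is true for them.

The attacker selects the mode by jamming the other channel, and repeats the following cycle. One update succeeds in mode~2. FSDoS then blocks all attempts until a time $h$ has passed. Finally, mode~1 runs without FSDoS for one time unit. The three assumptions hold with
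\[
\varkappa=\eta=\tau_F=1,\qquad\tau_D=\zeta=1/T=h .
\]
Hence $\delta=h+\uD$, and \eqref{cond} holds for small $\uD$.

During the hold, use the time variable $Nt\in[0,16\pi]$. As $N\to\infty$, the equations tend to $x_p'=ix_p$ and $x_e'=ix_p(0)$. In the coordinates $(x_p,\tilde x)$, the transition matrix of the hold therefore tends to the matrix $S$ below. For fixed $N$ and $\uD\to0$, that of the rest of the cycle tends to $e^{iN}F$, where
\[
S=\begin{bmatrix}1&0\\-16\pi i&1\end{bmatrix},\qquad
F=\begin{bmatrix}e^{-100}&q\\0&e^{-1}\end{bmatrix},\qquad q=\frac{15(e^{-1}-e^{-100})}{99}.
\]
Now $|\operatorname{tr}(FS)|\ge16\pi q>2.7$. Choose $N$ large, then $p$ small, then $\uD$ small. The cycle map is a complex $2\times2$ matrix whose trace has modulus greater than $2$, so it has an eigenvalue outside the unit circle.

\medskip\noindent(b) With $\rho>0$ to be chosen, take
\[
A=\begin{bmatrix}-1&2\\2&-1\end{bmatrix},\qquad K=\begin{bmatrix}0&4\\0&0\end{bmatrix},\qquad C=\rho I,\qquad L=\frac{A+5I}{\rho}.
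\]
The eigenvalues of $A$ are $1$ and $-3$, and $\lambda_{\min}(G)=6-4\sqrt2>0$. The printed formulas give $\gamma_2=0$, $\lambda_{\max}(\Gamma_3)=6p/\rho-\gamma_1$ and $\lambda_{\max}(\Gamma_4)=O(p^2)$. The printed right side of \eqref{cond} therefore tends to $(6-4\sqrt2)\rho/6$. The trajectories do not depend on $\rho$.

Alternate holds of length $2$ with attack-free windows of length $\epsilon$. In the coordinates $(x_p,x_e)$, the $4\times4$ transition matrix of a hold has diagonal blocks $e^{2A}$ and $e^{-10}I-\frac15(1-e^{-10})K$. Its trace exceeds $e^2>4$. Hence the cycle map is unstable for some fixed small $\epsilon$ and all small $\uD$.

We may take $\eta=1$, $\zeta=\tau_F=2$ and $1/T=2/(2+\epsilon)$. Choose $\rho$ so that $1/T<(6-4\sqrt2)\rho/6<1$. For small $p$ and $\uD$, the printed constant is positive and \eqref{cond} holds with it.

\medskip\noindent(c) Take $A=-1$, $K=1/10$, $C=1$ and $L=0$, so that $\lambda_{\min}(G)>1.9$. With $r=1$ in place of the maximum in \eqref{om2}, $\omega_1+\omega_2$ tends to $(1+\sqrt2)/5<1/2$. The right side of \eqref{cond} then exceeds $3$ for small $p$.

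The intervals $H_n=[(2n-1)\uD,(2n+\frac12)\uD)$, $n\ge1$, satisfy the assumptions with $\eta=1$, $\zeta=\tau_F=2\uD$ and $T=4/3$, so $\delta=5/4$. They block every attempt after $t_0$. The input stays equal to $-x_e(0)/10$, and $x_p$ does not tend to zero if $x_e(0)\ne0$.
\end{proof}

\end{document}
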